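# Identification of Hyperedge-Replacement Graph Grammars with a Growing Number of Rules

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hyperedge-replacement grammars, identification in the limit, finite elasticity, fewnomials

## Abstract

Hyperedge-replacement grammars can be learned from positive data when, among other conditions, a constant limits their number of rules. This paper asks how fast that limit may be allowed to grow with the size $m$ of the hypergraphs generated.

Under mild conditions on the form of rules, we show that some unbounded rate of growth is admissible, although in general no computable one is. For unambiguous grammars the rate $\frac13(\log_2 m)^{1/3}$ is admissible and $3\lceil\log_2 m\rceil$ is not. For unambiguous linear grammars the threshold is $\Theta(\log m)$.

## 1. Introduction

The main result of (Costa Florêncio, 2009) concerns hyperedge-replacement (HR) grammars over a finite alphabet $T$ in which every rule contains a terminal and every terminal occurs at most $k$ times. It states that their languages have finite elasticity and are learnable from hypergraphs. Such grammars have at most $k|T|$ rules.

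We replace this constant by a function. The *shape* of a rule records only its left-hand side and its numbers of nodes and of hyperedges with each label. A grammar is *$f$-sparse* if, for every $m$, the derivations of all its hypergraphs with at most $m$ hyperedges together use at most $f(m)$ shapes. We prove the following.

- For *tame* grammars, which include those above under either usual convention on attachments, every constant $f$ gives finite elasticity (Proposition 2). Above every constant there is an unbounded $f$ that gives a learnable class (Corollary 1). Above some absolute constant, no such $f$ is computable (Proposition 1).
- For unambiguous grammars, tame or not, $f(m)=k+\lfloor\frac13(\log_2m)^{1/3}\rfloor$ gives a learnable class for every $k$. For linear ones, so does $k+\lfloor(1-\varepsilon)\log_2m\rfloor$ (Corollary 2). In both cases $3\lceil\log_2m\rceil$ does not (Proposition 3).
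- The same rates are admissible for ambiguous grammars if each hypergraph is presented once per derivation (Corollary 3).

For non-linear unambiguous grammars, the best exponent between $1/3$ and $1$ remains open. We make no claims about running time.

### 1.1. Graph Grammars and Their Learnability

The closest general result is due to Shinohara (1991; 1994). He proves learnability for monotonic formal systems with a constant number of rules, subject to a finiteness condition. His argument applies to tame HR grammars, and our Lemmas 1 and 2 adapt it to shapes. Moriyama and Sato (1993) characterize finite elasticity for classes of length-bounded elementary formal systems. Shinohara and Arimura (1996) learn unbounded unions of restricted pattern languages. Shoudai et al. (2026) learn graph languages by distributional methods, using membership queries and a finite context property.

When $f$ is unbounded our classes have infinite elasticity, so the theorems of Wright (1989) and Kanazawa (1994) used by Costa Florêncio do not apply. For the explicit rates we count derivations instead, with the equations of Chomsky and Schützenberger (1963). Comparing nested unambiguous languages by counting is a classical idea (Salomaa & Soittola, 1978), and Balaji et al. (2023) give bounds for it in terms of the size of the equations. We need a bound in terms of their number of monomials. We obtain it by Khovanskii's (1991) method of counting solutions in a narrow sector. The resulting learner follows Angluin's (1980) scheme of waiting for a tell-tale set.

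## 2. HR Grammars and HR Languages

We follow (Habel, 1992), but list the sources and targets of a hyperedge in one sequence. Each label is terminal or non-terminal and has a *rank*. A symbol used with several ranks counts as several labels.

A *hypergraph* has finitely many nodes, finitely many labeled hyperedges, and a sequence of *external* nodes. Each hyperedge is attached by its *tentacles* to a sequence of nodes whose length is the rank of its label. Both kinds of sequence may contain repetitions. Isomorphic hypergraphs are identified. The *size* $|H|$ is the number of terminal hyperedges of $H$, and $L_{\le m}=\{H\in L: |H|\le m\}$. Strings are identified with string graphs.

A *rule* $A\to R$ consists of a non-terminal $A$ and a hypergraph $R$, its right-hand side (rhs), whose external sequence has the rank of $A$ as its length. Applying it replaces an $A$-hyperedge by a copy of $R$, merging the $i$th attachment node with the $i$th external node for every $i$.

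A *grammar* is a finite set of rules with a start symbol $S$, and a *subgrammar* is a subset of its rules. A grammar is *lexicalized* if every rhs has a terminal hyperedge, and *linear* if no rhs has two non-terminal hyperedges.

### 2.1. Derivations

An *$A$-tree* consists of a rule $A\to R$ and, for each non-terminal hyperedge of $R$, a $B$-tree, where $B$ is the label of that hyperedge. Performing the replacements gives the *yield* of the tree, and the *size* of a tree is that of its yield. Let $\mu_G(H)$ be the number of $S$-trees of $G$ with yield $H$, and let $L(G)=\{H:\mu_G(H)>0\}$. The grammar is *unambiguous* if $\mu_G\le1$.

All grammars in this paper are *cycle-free*: no $A$-tree has a proper subtree that is an $A$-tree of the same size. This is decidable just as for context-free string grammars, and it holds for all lexicalized grammars. With $s$ non-terminals, a tree of size $m$ then has height at most $s(m+1)$. So the trees of each size are finite in number and can be listed.

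**Definition 1.** The *shape* of $A\to R$ consists of $A$, the number of nodes of $R$, and the number of hyperedges of $R$ with each label. Let $\|G\|$ be the number of shapes in $G$. Let $G[m]$ be the subgrammar of rules that occur in $S$-trees of size at most $m$. For non-decreasing $f$, the grammar $G$ is *$f$-sparse* if $\|G[m]\|\le f(m)$ for all $m\ge1$.

We use three facts.

- (F1) Only finitely many rules have a given shape.
- (F2) $G$ and $G[m]$ have the same $S$-trees of size at most $m$.
- (F3) If $G[m]$ contains a rule, it contains all rules of $G$ with that shape.

The last holds because rules of equal shape can be exchanged in a tree without changing its size.

## 3. Learnability

A *text* for $L$ enumerates the elements of $L$, with repetitions and pauses allowed. A *learner* is an algorithm that outputs a hypothesis after each item. It *learns* a class if, on every text for a language of the class, its output is eventually constant and describes that language (Gold, 1967). It is *consistent* if each hypothesis includes the data seen so far, and *conservative* if it keeps any hypothesis that includes them.

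### 3.1. Finite elasticity

**Definition 2.** A class has a *limit point* if it contains a chain $L_1\subsetneq L_2\subsetneq\cdots$ together with its union.

Such a class is not learnable, even non-effectively (see Kanazawa, 1998).

**Definition 3.** (Wright, 1989; Motoki et al., 1991) A class has *infinite elasticity* if there are $H_0,H_1,\dots$ and languages $L_1,L_2,\dots$ in the class with $H_0,\dots,H_{j-1}\in L_j$ and $H_j\notin L_j$ for all $j\ge1$. Otherwise it has *finite elasticity*.

If $f$ is unbounded, choose $m_1<m_2<\cdots$ with $f(m_j)\ge j$. The grammars $S\to a^{m_1}\mid\dots\mid a^{m_j}$ are $f$-sparse and generate an ascending chain. Thus every class below that is defined by an unbounded $f$ has infinite elasticity.

### 3.2. Fewnomials

A solution of a system of equations is *non-degenerate* if the Jacobian matrix is invertible there.

**Theorem 1.** (Khovanskii, 1991, §1.4) *Let $\lambda_1,\dots,\lambda_q,\gamma_1,\dots,\gamma_p$ be linear forms on $\mathbb R^\ell$. For $1\le j\le\ell$, let $P_j$ be a real polynomial of degree $d_j$ in the coordinates and in the functions $\exp\lambda_i$, $\sin\gamma_i$, $\cos\gamma_i$. In the region where all $|\gamma_i|<\pi/2$, the system $P_1=\dots=P_\ell=0$ has at most*
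$$d_1\cdots d_\ell\,\Big(\sum_j d_j+p+1\Big)^{p+q}\,2^{\,p+(p+q)(p+q-1)/2}$$
*non-degenerate solutions.*

## 4. Learnable classes

We first observe that Corollary 1 of (Costa Florêncio, 2009) needs a convention on attachments, which the informal definitions there leave open. Take terminals $a,b,c$ of rank 1. For $i\ge1$ consider the following grammar, where each left-hand side lists the external nodes:
$$\begin{aligned}
S(u,v)&\to c(u),\ A(v,\dots,v,u),\\
A(x_1,\dots,x_i,z)&\to a(z),\\
A(x_1,\dots,x_i,z)&\to b(x_1),\ A(x_2,\dots,x_i,z,z),\ A(z,\dots,z).
\end{aligned}$$

A yield is determined by the numbers $p$ and $q$ of $b$-hyperedges at $v$ and at $u$. Only the first $i$ applications of the third rule along the leftmost branch place a hyperedge at $v$. So the pairs that occur are $(0,0)$ and those with $1\le p\le i$ and $q\ge0$.

Now take $i=1$ and replace the third rule by $A(x,z)\to b(x),A(x,z),A(z,z)$. This grammar generates the union of the languages above. So there is a limit point, although all these grammars are lexicalized and use each terminal once.

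The example combines ambiguity with unboundedly many tentacles on one node. We exclude each in turn.

### 4.1. Tame grammars

**Definition 4.** Fix $r\ge1$. An $S$-tree is *tame* if every rhs in it has at least one hyperedge, and none of its non-terminal hyperedges has more than $r$ tentacles that end up on the same node of the yield. A grammar is tame if all its $S$-trees are. Let $\mathcal T_f$ be the class of languages of tame $f$-sparse grammars.

A lexicalized grammar is tame if its non-terminals have rank at most $r$. It is also tame, whatever its ranks, if no external sequence and no attachment sequence of a non-terminal hyperedge repeats a node. Under either convention, Costa Florêncio's class lies in $\mathcal T_{k|T|}$.

**Proposition 1.** *There is a constant $k_0$ such that $\mathcal T_f$ has a limit point for every computable, non-decreasing, unbounded $f\ge k_0$.*

*Proof.* Let $\varphi_e$ be the function computed by the binary program $e$. Fix a deterministic Turing machine that accepts exactly the inputs $e\diamond1^j$ with $j\ge1$ and $\varphi_e(j)$ defined, and that takes at least $\varphi_e(j)$ steps to do so.

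Let $V\subseteq\Sigma^+$ contain one string for each accepting computation, listing its configurations with every second one reversed. The language $\Sigma^+\setminus V$ is context-free (Hartmanis, 1967). Take a grammar $K$ for it in Greibach normal form, with $S$ in no rhs. Let $k_0$ be the number of rules of $K$ plus $2|\Sigma|+1$.

Given $f$, choose $e$ such that $\varphi_e$ is total and $f(\varphi_e(j))\ge k_0+j$. Let $u$ be the initial state followed by $e\diamond$. The strings of $V$ that begin with $u$ are $v_1,v_2,\dots$, one for each $j$, and $|v_j|\ge\varphi_e(j)$.

Add the rules $S\to v_1\mid\dots\mid v_j$ to $K$. If $|v_i|\le m$ then $k_0+i\le f(m)$, so the resulting grammar is $f$-sparse. As $j$ grows, the languages form a strictly ascending chain with union $L(K)\cup u\Sigma^+$. This union is generated by $k_0$ rules: add $S\to uX$ and $X\to aX\mid a$, for $a\in\Sigma$, to $K$. All these grammars are lexicalized and free of repetitions, hence tame. □

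We now show that some unbounded $f$ is nevertheless admissible. For a finite set $D$, let $G|D$ consist of the rules of $G$ that occur in tame $S$-trees with yield in $D$. Let $\mathbf G_n(D)$ be the set of grammars $G$ such that:

- the non-terminals are named from $A_1=S,A_2,\dots,A_n$, with any choice of ranks;
- $\|G\|\le n$ and $G=G|D$;
- every element of $D$ is the yield of a tame $S$-tree.

Put $C_n(D)=\bigcap\{L(G):G\in\mathbf G_n(D)\}$, where an empty intersection contains all terminal hypergraphs.

**Lemma 1.**

1. *$\mathbf G_n(D)$ is finite and can be computed from $n$ and $D$.*
2. *$D\subseteq C_n(D)$, and $C_n(D)$ grows with $D$ and shrinks with $n$.*
3. *If $L\in\mathcal T_f$, $D\subseteq L_{\le m}$ and $n\ge f(m)$, then $C_n(D)\subseteq L$.*

*Proof.* (1) Consider a tame tree whose yield $H$ has $N$ nodes. Every subtree has positive size, so each rhs has at most $|H|$ hyperedges. Its terminal labels occur in $H$, and its non-terminal labels have rank at most $rN$. The rank of $S$ can be read off from $H$. A node of a rhs that is neither external nor attached to a hyperedge is never merged, so there are at most $N$ such nodes. This leaves a finite, computable list of possible rules. The defining conditions can be tested on each set of them.

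(2) The first claim is immediate. If $D'\subseteq D$ and $G\in\mathbf G_n(D)$, then $G|D'\in\mathbf G_n(D')$, so $C_n(D')\subseteq C_n(D)$. Finally, $\mathbf G_n(D)\subseteq\mathbf G_{n+1}(D)$.

(3) Let $G$ be a tame $f$-sparse grammar for $L$. Then $G|D\subseteq G[m]$ has at most $n$ shapes, and therefore at most $n$ non-terminals. After renaming, it belongs to $\mathbf G_n(D)$. □

**Lemma 2.** *Let $D_1\subseteq D_2\subseteq\cdots$ be finite sets with union $L$. For every $n$ there is a $j$ with $L\subseteq C_n(D_j)$.*

*Proof.* Call a grammar *deficient* if its language does not include $L$. Suppose that every $\mathbf G_n(D_j)$ has a deficient member. If $G\in\mathbf G_n(D_{j+1})$ is deficient, so is $G|D_j\in\mathbf G_n(D_j)$. By Lemma 1(1) and König's lemma, there is a chain $G_1\subseteq G_2\subseteq\cdots$ of deficient grammars with $G_j\in\mathbf G_n(D_j)$.

The union of the chain has at most $n$ shapes, so it is finite by (F1) and equals some $G_j$. This grammar generates every $D_i$, so it is not deficient, a contradiction. □

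**Proposition 2.** *For every constant $n$, the class $\mathcal T_n$ has finite elasticity.*

*Proof.* Given sequences as in Definition 3, put $D_j=\{H_0,\dots,H_{j-1}\}$. By Lemmas 2 and 1(3), $H_j\in C_n(D_j)\subseteq L_j$ for some $j$, a contradiction. □

Even $\mathcal T_1$ is not covered by tame grammars with any constant number of rules. It contains all $2^{2^m}$ subsets of $\{a,b\}^m$. By the bounds in the proof of Lemma 1(1), such grammars generate only $2^{m^{O(1)}}$ of them.

**Corollary 1.** *For all $k,r\ge1$ there is a non-decreasing, unbounded $f\ge k$ such that $\mathcal T_f$ is learnable from hypergraphs. It has a consistent and conservative learner whose hypotheses are finite unions of finite intersections of HR languages. It also has a consistent learner whose hypotheses are single grammars.*

*Proof.* Enumerate all grammars effectively as $G_0,G_1,\dots$. By Lemma 2 there is a least $\tau_i\ge1$ with
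$$L(G_i)\subseteq C_{k+i}\big(L(G_i)_{\le\tau_i}\big).$$
Define
$$f(m)=k+\min\{i: i\ge m\text{ or }\tau_i\ge m\}.$$
This function is non-decreasing and unbounded, and $f(\tau_i)\le k+i$.

For $m>1$, the inequality $\tau_i\ge m$ holds just if some element of $L(G_i)$ lies outside $C_{k+i}(L(G_i)_{\le m-1})$. By Lemma 1 this is semi-decidable. Running these tests for $t$ steps gives computable values $f_t(m)\ge f(m)$, with equality for each $m$ once $t$ is large.

The first learner starts with the empty language. At time $t$, if its hypothesis does not include the data $D$, it switches to
$$\bigcup_{1\le m\le M}C_{f_t(m)}(D_{\le m}),$$
where $M$ is the maximum of $t$ and the sizes in $D$. By Lemma 1 this set includes $D$ and is included in the target $L$. So a hypothesis that is kept forever equals $L$.

Let $L=L(G_i)$. For large $t$ we have $\tau_i\le M$, $D_{\le\tau_i}=L_{\le\tau_i}$ and $f_t(\tau_i)\le k+i$. A switch at such a time produces $L$, and is the last one.

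The second learner outputs the first $G_j$ that generates all of $D$ and agrees with the first learner's hypothesis on the first $t$ hypergraphs of a fixed enumeration. Such a grammar exists because every finite subset of $L$ has a grammar. The output converges to the first grammar for $L$. □

### 4.2. Unambiguous grammars

From here on tameness is not assumed. Ranks and repetitions are arbitrary, and a rhs may have no hyperedges. The usual doubling construction limits what can be achieved.

**Proposition 3.** *For $f(m)=3\lceil\log_2m\rceil$, the languages of unambiguous, linear, lexicalized, $f$-sparse grammars have a limit point.*

*Proof.* For $j\ge0$ take the rules
$$B_0\to a,\qquad B_{i+1}\to aB_i\mid a^{2^i+1}B_i\quad(0\le i<j),\qquad S\to a^{2^i-i}B_i\quad(0\le i\le j).$$
By induction, $B_i$ derives the lengths from $i+1$ to $i+2^i$, once each. So the $i$th rule for $S$ derives the lengths from $2^i+1$ to $2^{i+1}$, once each. Strings of length at most $m$ involve only the indices $i<\lceil\log_2m\rceil$, with at most three rules per index. The union of these languages is generated by $S\to aa\mid aS$, which is also in the class. □

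For the positive result, let $y_G(x)=\sum_H\mu_G(H)\,x^{|H|}$. The main step shows that two such series, if they differ at all, differ early.

**Lemma 3.** *Let $W\ge1$, and let $G=G[W]$ and $G'=G'[W]$ be non-empty grammars with $\|G\|+\|G'\|\le n$. If $y_G\ne y_{G'}$, they differ in some degree at most $2^{20n^2}W$.*

*Proof.* **The equations.** Make the non-terminals of the two grammars disjoint, with start symbols $S$ and $S'$. In total, $s\le n$ non-terminals occur. Let $y_A(x)$ count the $A$-trees by size. It is non-zero, and we write $v_A$ for its lowest degree.

Suppose the shape $\sigma$ is shared by $c_\sigma$ rules, each with $w_\sigma$ terminal hyperedges and $\nu_{\sigma B}$ hyperedges labeled $B$. Then
$$y_A=\sum_\sigma c_\sigma x^{w_\sigma}\prod_By_B^{\nu_{\sigma B}},\tag{1}$$
where $\sigma$ ranges over the shapes with left-hand side $A$. Every rule occurs in a tree of size at most $W$, so
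$$v_A\le W,\qquad w_\sigma+\sum_B\nu_{\sigma B}v_B\le W.\tag{2}$$

Let $J(x)$ be the Jacobian matrix of the right-hand sides of (1) with respect to $y$, evaluated at $y(x)$. Suppose the entry $(A,B)$ of $J(0)$ is non-zero. Then some rule for $A$ has no terminals and has a $B$-hyperedge, and all its other hyperedges have trees of size 0. So every $B$-tree is a proper subtree of an $A$-tree of the same size.

By cycle-freeness, the non-zero entries of $J(0)$ form no cycle. Hence $J(0)$ is nilpotent and $I-J(0)$ is invertible. It follows that (1) has only one formal solution with constant term $y(0)$. By the implicit function theorem, this solution converges near $0$.

**Many zeros on a short arc.** Let $h=y_S-y_{S'}$ have lowest term $\kappa x^M$. The coefficient $\kappa$ is real, and we may assume $M\ge1$. Put $x=\rho\exp(\mathrm i\theta)$ with $|\theta|\le1/W$, and let $\psi(\theta)=\operatorname{Im}h(x)$.

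As $\rho\to0$, the function $\psi/(\kappa\rho^M)$ and its derivative converge uniformly to $\sin M\theta$ and its derivative. The function $\sin M\theta$ has at least $M/(\pi W)$ zeros with $|\theta|<1/W$, all simple. So for small $\rho$, the function $\psi$ has at least $M/(\pi W)$ simple zeros there.

The lowest coefficient of $y_A$ is positive. We can therefore write $y_A(x)=\exp(\alpha_A+\mathrm i\beta_A)$, where $\alpha_A,\beta_A$ are smooth real functions of $\theta$ and $\beta_A=v_A\theta+O(\rho)$. Put
$$\lambda_\sigma=\sum_B\nu_{\sigma B}\alpha_B,\qquad \gamma_\sigma=w_\sigma\theta+\sum_B\nu_{\sigma B}\beta_B.$$
By (2), all $|\beta_A|$ and $|\gamma_\sigma|$ are at most $1+O(\rho)$. Fix $\rho$ so small that these angles are below $\pi/2$, the count of zeros above holds, and $I-J(x)$ is invertible for $|x|=\rho$.

**Counting the zeros.** Now regard $\theta$ and the $\alpha_A,\beta_A$ as $2s+1$ independent real unknowns, so that $\lambda_\sigma$ and $\gamma_\sigma$ are linear forms. Consider the real and imaginary parts of the $s$ equations
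$$\exp(\alpha_A)(\cos\beta_A+\mathrm i\sin\beta_A)=\sum_\sigma c_\sigma\rho^{w_\sigma}\exp(\lambda_\sigma)(\cos\gamma_\sigma+\mathrm i\sin\gamma_\sigma),\tag{3}$$
together with
$$\exp(\alpha_S)\sin\beta_S-\exp(\alpha_{S'})\sin\beta_{S'}=0.\tag{4}$$
Each simple zero of $\psi$ gives a different solution, with all $|\beta_A|,|\gamma_\sigma|<\pi/2$.

These solutions are non-degenerate. The Jacobian of (3) with respect to $(\alpha,\beta)$ is the real form of the invertible complex matrix $(I-J(x))\operatorname{diag}(y_A(x))$. So the kernel of the full Jacobian of (3) is the tangent line of the curve $\theta\mapsto(\theta,\alpha(\theta),\beta(\theta))$. Along this curve, the left side of (4) has derivative $\psi'(\theta)\ne0$.

The system has at most $2n+1$ equations of degree 2, in at most $2n$ exponentials and the sines and cosines of at most $2n$ forms. Theorem 1 gives
$$\frac{M}{\pi W}\le2^{2n+1}(6n+3)^{4n}\,2^{8n^2}.$$
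Since $n\ge2$, we have $6n+3\le4^n$. Therefore $M\le2^{16n^2+2n+3}W\le2^{20n^2}W$. □

**Proposition 4.** *Let $G=G[W]$ be non-empty, with $W\ge1$. Suppose that $\|G'[m]\|\le n$ and that $y_{G'}$ agrees with $y_G$ up to degree $m$. Suppose also that*

*(a) $m\ge2^{20n(n+\|G\|)^2}\,W$, or*

*(b) $G$ and $G'$ are linear and $m\ge2^n\|G\|\,W$.*

*Then $G'$ has a subgrammar $F$ with $y_F=y_G$.*

*Proof.* (a) Let $Q=2^{20(n+\|G\|)^2}$, and consider the $n+1$ grammars
$$G'[W]\subseteq G'[QW]\subseteq\dots\subseteq G'[Q^nW].$$
Since $G$ has an $S$-tree of size at most $W$, so does $G'$. Since also $Q^nW\le m$, each of these grammars has between 1 and $n$ shapes. Two consecutive ones have the same shapes, and by (F3) they coincide, say $F=G'[Q^iW]=G'[Q^{i+1}W]$.

By (F2), $F=F[Q^iW]$, and $y_F$ agrees with $y_G$ up to degree $Q^{i+1}W$. Lemma 3, with $Q^iW$ in place of $W$, gives $y_F=y_G$.

(b) For a linear grammar $F$, let $w(F)$ be the sum of $w_\sigma$ over its shapes. After discarding the non-terminals that have no trees, (1) is a linear system, and $I-J(0)$ is invertible as before. By Cramer's rule, $y_F$ is a quotient of polynomials of degree at most $w(F)$, with denominator non-zero at $0$. So if $y_F\ne y_G$, they differ in some degree at most $w(F)+w(G)$.

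Let $U=\|G\|W$, so that $w(G)\le U$. We construct grammars $F_i\subseteq G'[m]$, starting from $F_0=\emptyset$. Each $F_i$ consists of all rules of $G'$ with $i$ chosen shapes and satisfies $w(F_i)\le(2^i-1)U$.

Suppose that $i\le n$ and $y_{F_i}\ne y_G$. The two series differ in some degree at most $2^iU\le m$. So $G'$ has an $S$-tree of size at most $2^iU$ that uses a rule outside $F_i$. The shape $\sigma$ of this rule has $w_\sigma\le2^iU$, and adding all rules of $G'$ with that shape gives $F_{i+1}$. Since $\|G'[m]\|\le n$, the construction must stop at some $i\le n$ with $y_{F_i}=y_G$. □

**Corollary 2.** *For every $k\ge1$ and*
$$f(m)=k+\big\lfloor\tfrac13(\log_2m)^{1/3}\big\rfloor,$$
*the languages of unambiguous $f$-sparse grammars are learnable from hypergraphs by a consistent and conservative learner that outputs grammars. For unambiguous linear grammars, the same holds with $f(m)=k+\lfloor(1-\varepsilon)\log_2m\rfloor$ for every rational $0<\varepsilon<1$.*

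*Proof.* Enumerate the pairs $(G,W)$ with $W\ge1$ and $G=G[W]$ non-empty, using only linear grammars in the linear case. For each pair, compute the least $m$ that satisfies the inequality in (a), respectively (b), with $n=f(m)$. Such an $m$ exists because the exponent of 2 in that inequality is asymptotic to $\frac{20}{27}\log_2m$, respectively $(1-\varepsilon)\log_2m$.

For a set $X$ of hypergraphs, write $z_X=\sum_{H\in X}x^{|H|}$. Say that $(G,W)$ *fits* a finite set $D$ if $D\subseteq L(G)$ and $z_D$ agrees with $y_G$ up to degree $m$. This is decidable.

The learner starts with the empty grammar and keeps its hypothesis as long as it generates all the data $D$. Otherwise, at time $t$, it looks among the first $t$ pairs for the first that fits $D$, and outputs its grammar. If there is none, it outputs a grammar for $D$ itself. This learner is consistent and conservative. Let $G'$ be a grammar in the class for the target language.

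*A hypothesis that is kept forever is correct.* Its language includes $L(G')$, which settles the case of a grammar for the data. Suppose instead that it comes from a pair $(G,W)$ that fitted $D$. Then $D\subseteq L(G')\subseteq L(G)$, so coefficientwise
$$z_D\le z_{L(G')}=y_{G'}\le z_{L(G)}\le y_G.$$
The outer terms agree up to degree $m$, and $\|G'[m]\|\le f(m)$. By Proposition 4, $y_G=y_F\le y_{G'}$ for some $F\subseteq G'$. Hence $z_{L(G')}=z_{L(G)}$. The two languages are nested and have the same finite number of elements of each size, so they are equal.

*Some hypothesis is kept forever.* This is clear if $L(G')$ is empty. Otherwise choose $W\ge1$ so large that $G'[W]$ has all the $S$-trees of $G'$. By unambiguity, the pair $(G'[W],W)$ fits the data from some time on. Eventually, then, every new hypothesis comes from this pair or from one of the finitely many before it. A grammar that has been abandoned never fits again, so there are only finitely many changes. □

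Unambiguity was used only to read the numbers of derivations from the data. Call a text for $L(G')$ *counted* if every $H$ occurs in it exactly $\mu_{G'}(H)$ times. The final result covers the whole class of (Costa Florêncio, 2009), with no convention on attachments.

**Corollary 3.** *With $f$ as in Corollary 2, all $f$-sparse grammars, respectively all linear ones, are learnable from counted texts. The learner converges to a grammar $G$ with $\mu_G=\mu_{G'}$, where $G'$ is the target.*

*Proof.* Use the same learner, with $D$ a multiset, $z_D$ counting multiplicities, and $D\subseteq L(G)$ read as $D\le\mu_G$. The grammar for data $H_1,\dots,H_j$ has the rules $S\to X_i$ and $X_i\to H_i$, with distinct non-terminals $X_i$.

If the grammar $G$ of a fitting pair is kept forever, then $D\le\mu_{G'}\le\mu_G$, and so $z_D\le y_{G'}\le y_G$. Proposition 4 gives $y_{G'}=y_G$, hence $\mu_{G'}=\mu_G$. For large $W$ the pair $(G'[W],W)$ eventually fits a counted text, so convergence follows as before. □
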